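# Feedback Decay Rates for Adam: Convergence and Statistical Efficiency at Every Constant Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam is usually made to converge by shrinking its learning rate. We ask whether its exponential decay rates can do this job instead. Scheduled decay rates cannot: on one scalar convex problem, every schedule that keeps using new gradients fails almost surely. Decay rates that respond to the current gradient can. We set both rates to a single number, computed from one inner product, and leave the rest of Adam unchanged. We assume bounded stochastic gradients with uniformly nonsingular second moment. At every constant learning rate, suitable choices of the two sequences in our rule give the optimal $O(1/\sqrt T)$ last-iterate error for convex problems, or the standard SGD rate for smooth nonconvex problems. A third choice needs no tuning and makes the last iterate attain the Cramér–Rao bound in convex, well-specified likelihood problems. We also show that no coordinatewise optimizer is efficient in the same sense, whatever its schedules of learning rate and decay rates.

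## 1 Introduction

Adam (Kingma & Ba, 2014), written without bias correction, starts from $m_0=v_0=0$ and iterates

$$m_t=\alpha_tm_{t-1}+(1-\alpha_t)g_t,\qquad v_t=\beta_tv_{t-1}+(1-\beta_t)g_t^2,\qquad \theta_{t+1}=\theta_t-\lambda\frac{m_t}{\sqrt{v_t}+\varepsilon}.\tag{1}$$

Here $g_t$ is a stochastic gradient of $f$ at $\theta_t$, and $\lambda,\varepsilon>0$. The paper *Adaptive Exponential Decay Rates for Adam* seeks decay rates that set themselves. Its algorithm, AdamE, keeps $\lambda$ constant and takes $\alpha_t=1-\beta_t=t/(1+t^2)$. Its theorems, however, let $\lambda$ decay.

Other convergence results also use a vanishing or horizon-dependent learning rate (Reddi et al., 2018; Zou et al., 2019; Zhang et al., 2022), or large batches (Zaheer et al., 2018). Dereich et al. (2024) prove that Adam with constant decay rates fails to converge when the learning rate does not vanish. These results leave open what varying the decay rates can achieve on its own. Our contributions are the following.

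- **Failure of schedules.** Prescribed decay rates, including those of AdamE, do not make (1) converge (Theorem 2.1).
- **Convergence by feedback.** A scalar feedback rule, AdamF, achieves at every constant $\lambda$ the convex and nonconvex rates normally obtained by learning-rate decay (Theorems 4.1 and 5.1).
- **An advantage over all schedules.** The last iterate of AdamF is asymptotically efficient, without averaging, matrices or tuning (Theorem 6.1). This is impossible for coordinatewise optimizers, even with a decaying learning rate (Theorem 6.2).

## 2 Motivation

AdamE was motivated by a scalar quadratic, so we begin with a noisy one. Let $g_t=\operatorname{sign}(\theta_t-U_t)$, where the $U_t$ are independent and uniform on $[-1,1]$. The objective $f(\theta)=\mathbb E|\theta-U_1|$ is smooth and convex, and equals $(1+\theta^2)/2$ on $[-1,1]$.

**Theorem 2.1**: Let $\alpha_t,\beta_t\in[0,1]$ be any deterministic sequences with $\alpha_t<1$ infinitely often. Put $h=\min\{1,\lambda/(1+\varepsilon)\}$. From every initial point,

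$$\limsup_{t\to\infty}|\theta_t|\ge h/10\quad\text{almost surely.}$$

The excluded schedules ignore the signs of all but finitely many gradients.

*Proof of Theorem 2.1.* Since $g_t^2=1$, the multiplier $h_t=\lambda/(\sqrt{v_t}+\varepsilon)\ge h$ is deterministic. Write $a_t=1-\alpha_t$ and fix $n$ with $a_n>0$. For orthonormal vectors $e_n,e_{n+1},\dots$, define

$$p_t=\alpha_tp_{t-1}+a_t(x_t+e_t),\qquad x_{t+1}=x_t-h_tp_t,\qquad x_n=p_{n-1}=0.$$

We first show that $\|x_t\|>h/5$ for some $t$. Suppose otherwise. Then $\|p_t\|\le2/5$ for all $t$.

Let $A_t$ be the area of the parallelogram spanned by $x_t$ and $p_t$. It is also the area spanned by $x_{t+1}$ and $p_t$. Since $e_t$ is orthogonal to $x_t$ and $p_{t-1}$,

$$A_t^2=\alpha_t^2A_{t-1}^2+a_t^2\|x_t\|^2.$$

Thus $A_t$ becomes positive at the first $t>n$ with $a_t>0$, and stays positive. From then on, put

$$\ell_t=1/A_t,\qquad b_t=\|p_t\|^2\ell_t,\qquad k_t=\langle x_{t+1},p_t\rangle\ell_t.$$

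At a given later step write $r=\|x_t\|$, $s=a_tr\ell_t\in[0,1]$ and $\zeta=s^2\ell_{t-1}$. The recursions become

$$\ell_t=\ell_{t-1}\sqrt{1-s^2}+s/r,\qquad k_t=k_{t-1}\sqrt{1-s^2}+rs-h_tb_t.$$

From $A_{t-1}\le r\|p_{t-1}\|$ we get $s/r\le\zeta/4+b_{t-1}$. Also $r^2\le h/25$ and $|k_{t-1}|s^2\le2h\zeta/25$. Hence

$$\ell_t\le\ell_{t-1}-\frac\zeta4+b_{t-1},\qquad \frac{k_t}h\le\frac{k_{t-1}}h+\frac{9\zeta}{100}+\frac{b_{t-1}}{25}-b_t.$$

Therefore $W_t=k_t/h+9\ell_t/25+b_t/2$ satisfies $W_t\le W_{t-1}-b_t/2$. Since $|k_t|/h\le(b_t+\ell_t)/10$, we also have $W_t\ge\ell_t/4$. So $\ell_t$ is bounded and $b_t\to0$. This contradicts $b_t\ell_t\ge\|x_t\|^{-2}\ge25/h^2$.

Now condition on $g_1,\dots,g_{n-1}$. For $t\ge n$, let $\xi_t=g_t-\theta_t$ before the first time that $|\theta_t|>1/2$. From that time on, let the $\xi_t$ be independent random signs. These are martingale differences, bounded by $3/2$, with conditional variance at least $3/4$.

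Starting from the actual state at time $n$, run

$$\tilde m_t=\alpha_t\tilde m_{t-1}+a_t(\tilde\theta_t+\xi_t),\qquad \tilde\theta_{t+1}=\tilde\theta_t-h_t\tilde m_t.$$

This agrees with Adam until Adam leaves $[-1/2,1/2]$. Moreover, $\tilde\theta_t=\mu_t+\sum_j\langle x_t,e_j\rangle\xi_j$ for a constant $\mu_t$. Orthogonality of martingale differences and Azuma's inequality give

$$\mathbb E\tilde\theta_t^2\ge\mu_t^2+\tfrac34\|x_t\|^2,\qquad \mathbb E\tilde\theta_t^4\le C(\mu_t^4+\|x_t\|^4),$$

with $C$ absolute. By the Paley–Zygmund inequality, $|\tilde\theta_t|\ge\|x_t\|/2$ with probability at least an absolute constant $\pi_0>0$.

Thus $\sup_{t\ge n}|\theta_t|\ge h/10$ has conditional probability at least $\pi_0$. This holds for infinitely many $n$, so Lévy's zero–one law completes the proof. ∎

## 3 Algorithm

### 3.1 Details of AdamF

---

**Algorithm 1** AdamF

**Input:** $\theta_0=\theta_1$, $m_0=v_0=0$, constants $\lambda,\varepsilon>0$, and positive sequences $\phi_t,\rho_t$.

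**for** $t=1,2,\dots$ **do**

1. Obtain a stochastic gradient $g_t$ at $\theta_t$.
2. Compute $a_t=\min\{1,\ \phi_t(\rho_t-\langle g_t,\theta_{t-1}-\theta_t\rangle)_+\}$.
3. Apply (1) with $\alpha_t=\beta_t=1-a_t$.

**end for**

---

The method forgets nothing when repeating its last step would reduce the current sample's loss by at least $\rho_t$, to first order. Otherwise it forgets in proportion to the shortfall.

Write $\mathbb E_t$ for expectation given $g_1,\dots,g_{t-1}$. All guarantees for AdamF use the following assumption.

**Assumption 3.1**: The vector $\nabla_t=\mathbb E_tg_t$ is a gradient or subgradient of $f$ at $\theta_t$. There are $G,\sigma>0$ such that $\|g_t\|\le G$ and $\mathbb E_tg_tg_t^\top\succeq\sigma^2I$.

The example of Section 2 satisfies this assumption. The last condition can always be enforced by adding independent, bounded, isotropic noise.

The following heuristic explains the rule. With $u_t=\theta_{t-1}-\theta_t$ and the truncations ignored,

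$$m_t-m_{t-1}\approx\phi_t(\rho_tg_t-g_tg_t^\top u_t).$$

On average, the last term damps motion in every direction. Each realization is parallel to $g_t$, so a scalar decay rate can produce it. The two terms balance at $u_t=\rho_t(\mathbb E_tg_tg_t^\top)^{-1}\nabla_t$. This is a natural-gradient step of size $\rho_t$ (Amari, 1998), in which $\lambda$ does not appear.

The closest idea is the matrix momentum of Leen & Orr (1993) and Scarpetta et al. (1999), which is combined with a decaying learning rate. The same inner product drives adaptive restart (O'Donoghue & Candès, 2015) and hypergradient descent (Baydin et al., 2018). The hinge resembles a passive-aggressive update (Crammer et al., 2006).

### 3.2 Why feedback restores convergence

Define

$$S_t=\lambda\operatorname{diag}(\sqrt{v_t}+\varepsilon)^{-1},\qquad y_t=\langle g_t,u_t\rangle,\qquad K_t=\tfrac12\langle m_{t-1},u_t\rangle,$$

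so that $u_t=S_{t-1}m_{t-1}$. Put $h_-=\lambda/(G+\varepsilon)$ and $h_+=\lambda/\varepsilon$. Then

$$\|m_t\|\le G,\qquad h_-I\preceq S_t\preceq h_+I,\qquad 2h_-K_t\le\|u_t\|^2\le2h_+K_t.$$

From now on, $c,C,B,\delta$ denote positive constants depending only on $G,\sigma,\lambda,\varepsilon$. The constant $B\ge1$ is fixed in Lemma 3.1. The constant $\delta$ is chosen last and sufficiently small. Call step $t$ *regular* if

$$\phi_t,\rho_t\le\delta,\qquad \frac{\phi_t}{\phi_{t+1}},\ \frac{\rho_t}{\rho_{t+1}}\in[1,1+\delta\phi_t].$$

At a regular step $a_t\le1/2$, so $a_t=\phi_t(\rho_t-y_t)_+$.

Let $\psi(k)=2B(\sqrt{B^2+k}-B)$, and set

$$\Psi_t=\frac{\rho_t}{\phi_t}\psi\Big(\frac{K_t}{\rho_t^2}\Big),\qquad D_t=\phi_t\Psi_t,\qquad n_t=\frac{m_{t-1}}{\max\{\rho_t,\|m_{t-1}\|\}}.$$

These quantities are known before $g_t$ is drawn. Up to constant factors, $D_t$ equals $\min\{\|u_t\|^2/\rho_t,\|u_t\|\}$. Consequently,

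$$\begin{gathered}\rho_t\|n_t\|^2+\|u_t\|\|n_t\|\le CD_t,\qquad \|u_t\|\le C(\sqrt{\rho_tD_t}+D_t),\\ \|u_t\|^2\le C\max\{\rho_t,\|u_t\|\}D_t.\end{gathered}\tag{2}$$

The first lemma shows that the rule dissipates kinetic energy.

**Lemma 3.1**: At a regular step, $K_{t+1}\le K_t+\phi_t\rho_t^2/2$, and

$$\Psi_{t+1}\le\Psi_t+\langle\nabla_t,u_t\rangle-cD_t+C\phi_t\rho_t+M_t,\tag{3}$$

where $\mathbb E_tM_t=0$ and $|M_t|\le C\|u_t\|$.

*Proof of Lemma 3.1.* We drop the index $t$ where possible. From $v_t\ge(1-a)v_{t-1}$ we obtain $S_t\preceq S_{t-1}/(1-a)$. Expanding $m_t$ gives

$$K_{t+1}\le K+ay+h_+G^2a^2.$$

Take $\delta$ so small that $h_+G^2\phi\le1/4$. The increment is then at most $a(y+\rho)/2\le\phi\rho^2/2$, which proves the first claim.

Put $q=y\min\{y,\rho\}\ge0$. Then $ay=\phi(\rho y-q)$ and $a^2\le2\phi^2(\rho^2+q)$, so

$$K_{t+1}-K\le\phi(\rho y-q/2)+C\phi^2\rho^2.$$

Let $\tilde\Psi=(\rho/\phi)\psi(K_{t+1}/\rho^2)$ and $w=\psi'(K/\rho^2)=B/\sqrt{B^2+K/\rho^2}$. By concavity of $\psi$,

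$$\tilde\Psi\le\Psi+w\Big(y-\frac q{2\rho}\Big)+C\phi\rho.\tag{4}$$

We have $0\le1-w\le w\sqrt K/(B\rho)$ and $w|y|\le B\rho G\sqrt{2h_+}$. With $c_1=\min\{1/4,\,1/(2G\sqrt{2h_+})\}$, these bounds imply

$$w\Big(y-\frac q{2\rho}\Big)-y\le\frac w\rho\Big(\frac K{B^2}-\frac{c_1y^2}B\Big).\tag{5}$$

Indeed, if $y\le\rho$, the left side is at most

$$\frac w\rho\Big(\frac{\sqrt K|y|}B-\frac{y^2}2\Big)\le\frac w\rho\Big(\frac K{B^2}-\frac{y^2}4\Big).$$

If $y>\rho$, it is at most $-y/2\le-c_1wy^2/(B\rho)$.

Assumption 3.1 gives $\mathbb E_ty^2\ge2\sigma^2h_-K$. Choose $B=\max\{1,1/(c_1\sigma^2h_-)\}$. The right side of (5) then has conditional mean at most $-wK/(B^2\rho)$. This is at most $-D/(2B^2)$, because $\psi(k)\le2k\psi'(k)$.

Let $M$ be $y-c_1wy^2/(B\rho)$ minus its conditional mean. Then $|M|\le C\|u\|$, and (4) and (5) give

$$\tilde\Psi\le\Psi+\langle\nabla,u\rangle-\frac D{2B^2}+C\phi\rho+M.$$

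Finally, $\psi(\gamma k)\le\gamma\psi(k)$ for $\gamma\ge1$. Regularity and the first claim therefore yield

$$\Psi_{t+1}\le(1+\delta\phi)^2\tilde\Psi\le\tilde\Psi+3\delta(D+\phi\rho/2).$$

Taking $\delta\le1/(12B^2)$ proves (3). ∎

The second lemma shows that the normalized momentum still responds to the gradient.

**Lemma 3.2**: At a regular step,

$$\|n_{t+1}-n_t-\phi_tg_t\|\le C\phi_t(\|n_t\|+\phi_t).$$

*Proof of Lemma 3.2.* Put $x=m_{t-1}/\rho_t$ and $x'=m_t/\rho_{t+1}$. Then

$$x'=\frac{\rho_t}{\rho_{t+1}}\Big[x+\phi_t(1-y_t/\rho_t)_+(g_t-m_{t-1})\Big].$$

Both $|y_t|/\rho_t$ and $\|m_{t-1}\|$ are at most $C\|x\|$. Hence $\|x'-x-\phi_tg_t\|\le C\phi_t(\|x\|+\phi_t)$.

If $\|x\|\le1/2$, then $n_t=x$ and, for small $\delta$, $n_{t+1}=x'$. The claim follows. If $\|x\|>1/2$, then $\|n_t\|>1/2$ and

$$\|n_{t+1}-n_t\|\le\frac{2\|x'-x\|}{\max\{1,\|x\|\}}\le C\phi_t,$$

which again gives the claim. ∎

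## 4 Convergence Analysis for Convex Case

Let $f:\mathbb R^d\to\mathbb R$ be convex, possibly nonsmooth, with a nonempty bounded set of minimizers. Fix a minimizer $\theta^*$ and write $f^*=f(\theta^*)$. By convexity there is $\Gamma$ such that

$$\|\theta-\theta^*\|\le\Gamma(1+f(\theta)-f^*)\quad\text{for all }\theta.\tag{6}$$

We use no projection and do not assume bounded iterates. Define

$$z_t=\theta_t-\theta^*,\qquad F_t=f(\theta_t)-f^*,\qquad V_t=F_{t-1}+\Psi_t,\qquad X_t=\langle z_{t-1},n_t\rangle.$$

Constants $C'$ may also depend on $\Gamma$, $F_1$ and the sequences $\phi_t,\rho_t$.

**Lemma 4.1**: Suppose all steps $t\ge t_1$ are regular, where $t_1\ge2$, and $\sum_t\phi_t\rho_t<\infty$. Then for $t\ge t_1$,

$$V_{t+1}\le V_t-cD_t+C\phi_t\rho_t+M_t,\tag{7}$$

$$\mathbb E_tX_{t+1}-X_t\ge\phi_tF_t-C\phi_t\|z_t\|(\|n_t\|+\phi_t)-CD_t.\tag{8}$$

Moreover, $V_t$ converges almost surely, $\sum_t\mathbb ED_t\le C'$, and $\sup_t\mathbb E\|z_t\|^2\le C'$.

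*Proof of Lemma 4.1.* Convexity gives $F_t-F_{t-1}\le-\langle\nabla_t,u_t\rangle$. Adding (3) proves (7). Next,

$$X_{t+1}-X_t=\langle z_t,n_{t+1}-n_t\rangle-\langle u_t,n_t\rangle.$$

Lemma 3.2, (2) and $\langle z_t,\nabla_t\rangle\ge F_t$ give (8).

Every step has length at most $h_+G$, so all quantities up to time $t_1$ are bounded by $C'$. By (7), $V_t+C\sum_{j\ge t}\phi_j\rho_j$ is a nonnegative supermartingale. Thus $V_t$ converges. Summing (7) also gives $\sum_t\mathbb ED_t\le C'$.

By (2), $\sum_t\mathbb EM_t^2\le C\sum_t\mathbb ED_t\le C'$. Since $0\le V_{t+1}\le C'+\sum_{j=t_1}^tM_j$, it follows that $\sup_t\mathbb EV_t^2\le C'$. Now apply (6). ∎

**Theorem 4.1**: Let $\lambda,\varepsilon>0$ be arbitrary and take $\rho_t=\sqrt{\phi_t}$. There is $b_0=b_0(G,\sigma,\lambda,\varepsilon)$ such that, for all $T\ge1$,

$$\mathbb Ef(\theta_T)-f^*\le\begin{cases}C'/\sqrt T&\text{if }\phi_t=b/t\text{ with }b\ge b_0,\\ C'\sqrt{(1+\log T)/T}&\text{if }\phi_t=(1+\log t)/t.\end{cases}$$

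In both cases $f(\theta_T)\to f^*$ almost surely.

The order $1/\sqrt T$ is optimal for any stochastic first-order method, already for scalar problems with gradients $\pm G$ (Nemirovski & Yudin, 1983). The second choice uses no knowledge of the problem.

*Proof of Theorem 4.1.* If $b_0\ge1/\delta$, both choices satisfy the hypotheses of Lemma 4.1. Since $\phi_t=\rho_t^2$, (2) gives

$$\phi_t\|z_t\|\|n_t\|\le CD_t+\phi_t\rho_t\|z_t\|^2.$$

Also $F_t\ge F_{t-1}-G\|u_t\|\ge F_{t-1}-C(\rho_t+D_t)$ and $\phi_t\Psi_t=D_t$. Thus (8) becomes

$$\mathbb E(X_{t+1}-X_t)\ge\phi_t\mathbb EV_t-C\,\mathbb ED_t-C'\phi_t\rho_t.\tag{9}$$

Similarly,

$$|X_t|\le\|n_t\|^2/\rho_t+\rho_t\|z_{t-1}\|^2\le C\Psi_t+\rho_t\|z_{t-1}\|^2.$$

Let $W_t=\mathbb E(V_t-\kappa X_t)$, where $\kappa>0$ is small in terms of $c$ and $C$. Then

$$\tfrac12\mathbb EV_t-C'\rho_t\le W_t\le2\,\mathbb EV_t+C'\rho_t.$$

Combining (7) and (9) yields

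$$W_{t+1}\le W_t-\kappa\phi_t\mathbb EV_t+C'\phi_t\rho_t\le(1-\kappa\phi_t/2)W_t+C'\phi_t\rho_t.$$

Take $\delta\le\kappa/4$. Regularity gives $\rho_{t+1}\ge(1-\kappa\phi_t/4)\rho_t$, so induction proves $W_t\le C'\rho_t$. Hence $\mathbb EV_t\le C'\rho_t$, which gives both rates. By Fatou's lemma, the almost sure limit of $V_t$ is zero. ∎

## 5 Convergence Analysis for Nonconvex Case

**Theorem 5.1**: Let $f$ be bounded below with $L$-Lipschitz gradient, and let $\lambda,\varepsilon>0$ be arbitrary. Let $t_0$ be sufficiently large in terms of $G,\sigma,\lambda,\varepsilon,L$. Then

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2\le\begin{cases}C'(1+\log T)/\sqrt T&\text{if }\phi_t=\rho_t=(t+t_0)^{-1/2},\\ C'/\sqrt T&\text{if }\phi_t=\rho_t=T^{-1/2}\text{ and }T\ge t_0.\end{cases}$$

Here $C'$ depends only on these parameters, $t_0$ and $f(\theta_1)-\inf f$.

These are the rates of SGD with a shrinking learning rate (Ghadimi & Lan, 2013). Under the first choice, $y_t=0$ gives $1-\beta_t=1/(t+t_0)$. The rule is thus a feedback correction of essentially the second-moment schedule of AdamE.

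*Proof of Theorem 5.1.* For large $t_0$ every step is regular. The first claim of Lemma 3.1 gives $K_t\le\frac12\sum_{j<t}\rho_j^3\le t_0^{-1/2}$ for $t\le T$. By (2), $\|u_t\|^2\le Ct_0^{-1/4}D_t$. Smoothness therefore gives, for large $t_0$,

$$f(\theta_t)-f(\theta_{t-1})\le-\langle\nabla_t,u_t\rangle+\frac L2\|u_t\|^2\le-\langle\nabla_t,u_t\rangle+\frac c2D_t.$$

Add (3), take expectations and sum:

$$\sum_{t\le T}\mathbb ED_t\le C'\Big(1+\sum_{t\le T}\rho_t^2\Big).\tag{10}$$

Let $Y_t=\langle\nabla f(\theta_{t-1}),n_t\rangle$, so that $|Y_t|\le G$. Lemma 3.2 and (2) imply

$$\begin{aligned}\mathbb E_tY_{t+1}-Y_t&\ge\rho_t\|\nabla_t\|^2-C\rho_t\|\nabla_t\|(\|n_t\|+\rho_t)-L\|u_t\|\|n_t\|\\&\ge\tfrac12\rho_t\|\nabla_t\|^2-C(1+L)D_t-C\rho_t^3.\end{aligned}$$

Summing and using (10) gives $\sum_{t\le T}\rho_t\mathbb E\|\nabla_t\|^2\le C'(1+\sum_{t\le T}\rho_t^2)$. Divide by $T\rho_T$. ∎

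## 6 Comparison with Other Optimizers and Discussions

Suppose $f$ is convex and differentiable. Suppose also that, for a matrix $H\succ0$ and with deterministic implied constants,

$$\nabla f(\theta^*+z)=Hz+O(\|z\|^2),\qquad \mathbb E_tg_tg_t^\top=H+O(\|z_t\|).\tag{11}$$

The appearance of the same $H$ twice is the information identity of a well-specified likelihood. For example, well-specified logistic regression satisfies Assumption 3.1 and (11) if its features are bounded and have nonsingular second moment.

Put $\xi_t=g_t-\nabla_t$ and

$$\hat z_T=-\frac1{T+1}H^{-1}\sum_{t\le T}\xi_t.$$

This has the form of the first-order error of the maximum likelihood estimator. Call an optimizer *efficient* if the points at which it evaluates gradients satisfy

$$T\|z_T-\hat z_T\|^2+\sum_{t=T}^{2T}\|z_t-\hat z_t\|^2\to0\quad\text{in probability.}\tag{12}$$

This is the usual asymptotic linearity criterion, imposed both at time $T$ and on average over $[T,2T]$.

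**Theorem 6.1**: Under Assumption 3.1 and (11), AdamF with $\phi_t=t^{-3/4}$ and $\rho_t=1/t$ is efficient for every $\lambda,\varepsilon>0$ and every initial point. Moreover, $\theta_T\to\theta^*$ almost surely, and

$$\sqrt T(\theta_T-\theta^*)\ \Rightarrow\ \mathcal N(0,H^{-1}).$$

The limiting covariance is the Cramér–Rao bound and does not depend on $\lambda$ or $\varepsilon$.

*Proof of Theorem 6.1.* Lemma 4.1 applies. The steps before $t_1$ contribute $O(1)$ to all sums below.

**Convergence.** Multiply (8) by $t^{-1/4}$, take expectations and sum. The left side stays bounded by summation by parts, since $\sup_t\mathbb E|X_t|<\infty$. By Cauchy–Schwarz, (2) and Lemma 4.1,

$$\sum_{t\le T}\rho_t\,\mathbb E\big[\|z_t\|\|n_t\|\big]=O(\sqrt{\log T}).$$

Thus $\sum_{t\le T}\mathbb EF_t/t=O(\sqrt{\log T})$. Also $\sum_t\mathbb E\Psi_t/t\le\sum_t\mathbb ED_t<\infty$. Hence $\liminf_t\mathbb EV_t=0$, and the almost sure limit of $V_t$ is zero. Since $H\succ0$, the minimizer is unique. So $z_t\to0$ and $\Psi_t\to0$.

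**Bound for the weighted dissipation.** In the rest of the proof, $O(\cdot)$ bounds hold almost surely with possibly random constants. Define

$$R_T=\sum_{t\le T}tD_t,\qquad Q_T=\sum_{t\le T}\|z_t\|^2,\qquad \Lambda_T=T^{1/3}+Q_T.$$

Since $\Psi_t\to0$, (2) gives $\|u_t\|=O(\phi_t)$, and then $t^2\|u_t\|^2=O(t^{1/4})\,tD_t$.

By the martingale strong law, a square-integrable martingale $N$ with predictable variation $\langle N\rangle$ satisfies $N_T=O(1+\langle N\rangle_T^{4/7})$. Thus any martingale with increments bounded by $Ct\|u_t\|$ satisfies, for each $\eta>0$,

$$\|N_T\|=O\big(1+(T^{1/4}R_T)^{4/7}\big)\le\eta R_T+O(T^{1/3}).\tag{13}$$

Multiply (7) by $t$ and sum. Use $V_t=O(\|z_{t-1}\|^2)+t^{3/4}D_t$, and apply (13) to $\sum_ttM_t$. Absorbing the small multiples of $R_T$ gives

$$T\Psi_{T+1}+R_T=O(\Lambda_T).\tag{14}$$

**Expansion of the iterate.** The momentum update reads

$$t^{7/4}(m_t-m_{t-1})=(1-ty_t)_+(g_t-m_{t-1}).$$

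We have $(ty_t-1)_+\le\min\{t^2y_t^2,t|y_t|\}\le CtD_t$. By (2), also $(1-ty_t)_+\|m_{t-1}\|\le C(1/t+tD_t)$. Therefore

$$t^{7/4}(m_t-m_{t-1})=g_t-tg_tg_t^\top u_t+O(1/t+tD_t).\tag{15}$$

Now sum (15). Replacing $g_tg_t^\top$ by its conditional mean costs $O(\Lambda_T)$, by (13) and (14). The errors from (11) also sum to $O(\Lambda_T)$, because (2) gives $t\|z_t\|\|u_t\|=O(\|z_t\|^2+tD_t)$. What remains on the right side is $\xi_t+H(z_t-tu_t)$, and

$$z_t-tu_t=(t+1)z_t-tz_{t-1}$$

telescopes.

On the left side, summation by parts leaves $T^{7/4}m_T$ and an error of order

$$\sum_{t\le T}t^{3/4}\|u_t\|\le C\sum_{t\le T}\big(t^{-1/4}\sqrt{tD_t}+tD_t\big)\le C(T^{1/4}\sqrt{R_T}+R_T).$$

We conclude that

$$(T+1)H(z_T-\hat z_T)=T^{7/4}m_T+O(T^{1/4}\sqrt{\Lambda_T}+\Lambda_T).\tag{16}$$

**Bound for $\Lambda_T$.** By (2) and (14), $T^{7/4}\|m_T\|=O(T^{3/8}\sqrt{\Lambda_T}+\Lambda_T)$. The strong law gives $\sum_{t\le T}\xi_t=O(T^{4/7})$. Hence

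$$T\|z_T\|=O(T^{4/7}+T^{3/8}\sqrt{\Lambda_T}+\Lambda_T)=O(T^{3/4}+Q_T).\tag{17}$$

Since $z_T\to0$, eventually $Q_T-Q_{T-1}\le(T^{3/4}+Q_T)/(2T)$. Induction gives $Q_T=O(T^{3/4})$. Then (17) gives $\|z_T\|=O(T^{-1/4})$, so $\Lambda_T=O(T^{1/2})$. A second use of (17) yields

$$\|z_T\|^2=O(T^{-3/4})=O(\phi_T),\qquad \Lambda_T=O(T^{1/3}).\tag{18}$$

Consequently, (16) becomes

$$\|z_T-\hat z_T\|=O(T^{3/4}\|u_{T+1}\|+T^{-7/12}).\tag{19}$$

By (14) and (18), $D_t=O(t^{-17/12})$. So (2) gives $\|u_t\|^2\le CD_t/t$ for large $t$. The sum in (12) is therefore $O(T^{-1/2}R_{2T+1}+T^{-1/6})$, which tends to zero.

**Bound for the last step.** Fix $J>0$. Let $I_t$ be the indicator that $\|z_j\|^2\le J\phi_j$ for all $j\le t$. When $I_t=1$ and $t$ is large in terms of $J$, (2) and (11) give

$$\langle\nabla_t,u_t\rangle\le cD_t/2+C_J\phi_t\rho_t,$$

with $C_J$ deterministic. Since $I_t$ is known before $g_t$, (3) implies

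$$\mathbb E[\Psi_{t+1}I_{t+1}]\le(1-c\phi_t/2)\,\mathbb E[\Psi_tI_t]+C_J'\phi_t\rho_t.$$

Induction gives $\mathbb E[\Psi_tI_t]\le C_J''\rho_t$.

By (18), the probability that every $I_t$ equals one tends to one as $J\to\infty$. Hence $D_t=O_P(\phi_t\rho_t)$, and (2) gives $\|u_t\|=O_P(t^{-11/8})$. Now (19) shows $\|z_T-\hat z_T\|=O_P(T^{-7/12})$, completing the proof of (12).

Finally, the $\xi_t$ are bounded and their conditional covariances tend to $H$. The martingale central limit theorem gives the stated limit. ∎

Call an optimizer *coordinatewise* if, for each $t$ and $i$, the coordinate $\theta_{t+1,i}$ is a deterministic function of $g_{1,i},\dots,g_{t,i}$. This includes SGD, Adam, AdamE, AdamW, AdaBound, RAdam, Padam and AdaBelief, with arbitrary schedules of all hyperparameters.

**Theorem 6.2**: There is a two-dimensional likelihood problem satisfying the hypotheses of Theorem 6.1 on which no coordinatewise optimizer is efficient.

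*Proof of Theorem 6.2.* Take linear regression with absolute loss, standard Laplace noise and features $x_t=(1,\omega_t)$, where $\omega_t\in\{0,1\}$ are independent fair bits. Then $g_t=s_tx_t$ for a sign $s_t$. Given the past and $\omega_t$, the mean of $s_t$ is $\operatorname{sign}(r)(1-e^{-|r|})$, where $r=\langle x_t,z_t\rangle$. The hypotheses hold with

$$H=\begin{pmatrix}1&1/2\\1/2&1/2\end{pmatrix},\qquad (H^{-1}g_t)_1=2s_t(1-\omega_t).$$

Suppose a coordinatewise optimizer satisfies (12). Since $\mathbb E\|\hat z_t\|^2=O(1/t)$, we have $\sum_{t=T}^{2T}\|z_t\|^2=O_P(1)$. Moreover,

$$\hat z_t-\hat z_{t-1}=-\frac{\hat z_t+H^{-1}\xi_t}t,\qquad H^{-1}g_t=z_t+H^{-1}\xi_t+O(\|z_t\|^2).$$

Summing, and applying (12) and Cauchy–Schwarz, gives

$$Z_T:=\theta_{2T,1}-\theta_{T,1}+\sum_{t=T+1}^{2T}\frac{2s_t(1-\omega_t)}t=o_P(T^{-1/2}).$$

So for some $\eta_T\to0$, the event $E_T=\{|Z_T|\le\eta_T/\sqrt T\}$ has probability tending to one.

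Let $\mathbb Q$ be the law that agrees with the true law up to time $T$ and makes the pairs $(s_t,\omega_t)$ independent and uniform for $T<t\le2T$. Condition on the first $T$ pairs and on all the signs. This determines the first coordinate of every iterate. Under $\mathbb Q$, the variable $Z_T$ is then a constant plus independent symmetric terms $\pm1/t$. The Berry–Esseen theorem gives $\mathbb Q(E_T)=O(\eta_T+T^{-1/2})\to0$.

Let $\mathbb P_J$ follow the true law as long as $\sum_{T<j\le t}\|z_j\|^2\le J$, and use uniform pairs afterwards. Each true step has conditional Kullback–Leibler divergence at most $2\|z_t\|^2$ from the uniform law. Therefore $\mathrm{KL}(\mathbb P_J\|\mathbb Q)\le2J$, and

$$\mathbb P_J(E_T)\le\frac{2J+\log2}{\log(1/\mathbb Q(E_T))}\to0.$$

For a sufficiently large fixed $J$, the switch occurs with probability at most $1/2$ for all large $T$. The true probability of $E_T$ is then at most $1/2+o(1)$, a contradiction. ∎

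Iterate averaging also attains the Cramér–Rao bound (Polyak & Juditsky, 1992). It lies outside Theorem 6.2 because gradients are not evaluated at the average. AdamF avoids that theorem because its shared decay rate carries information between coordinates.

The positive results have limits. Assumption 3.1 forces $d\le G^2/\sigma^2$, so they are not dimension-free. The finite-time constants depend on $\lambda$ and $1/\varepsilon$ and have not been optimized. The three guarantees use different sequences $\phi_t,\rho_t$, and AdamF has not been tested on neural networks.

## 7 Conclusions

Adam's decay rates can replace learning-rate decay, provided they respond to the gradients. Prescribed schedules fail on a scalar convex problem. With nondegenerate gradient noise, one scalar feedback rule recovers the standard convex and nonconvex rates at every constant learning rate. It also makes the iterates statistically efficient, which no scheduling of Adam's hyperparameters can guarantee.
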